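# Sharp Guarantees for Correcting Bias in Sequential Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evaluator scores $n$ candidates as they arrive, and each score records, up to noise of size $\delta$, how the candidate compares with those seen so far. Wang and Pananjady introduced this model and analyzed a least squares estimator of the ranking. They showed that their footrule bound is tight on average over rankings, and that their entry-wise bound is tight up to a factor $\log n$. We determine the worst-case footrule error at *every* ranking, up to universal constants: it is governed by a maximum-weight matching of confusable candidates. The new bound is never worse than the earlier one by more than a constant, can be better by a factor of order $n$, and is matched by a local lower bound for all estimators. We also settle the entry-wise rate for a uniformly random ranking. It is $\delta$ when the noise is independent of the ranking, and $\delta\log\min\{n\delta,1/\delta\}$ when the noise may depend on it. Least squares is suboptimal in both cases, and we give optimal estimators that run in near-linear time.

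## 1 Introduction

Picture a day of auditions at which a juror hands in a mark after each performance. The first musician is judged against nobody and the last against the whole field, so the marks do not share a scale. Wang and Pananjady [15] model this situation by letting each mark be a noisy version of the candidate's rank among those heard so far. They undo the resulting bias with a least squares estimator, which inserts the candidates one at a time into a sorted list.

An organizer who wishes to use this correction faces three questions that the existing theory leaves open.

1. **Which running orders are hard?** The main theorem of [15] bounds the error at each ranking, but the accompanying lower bound concerns a uniformly random ranking. A large upper bound at a given ranking may reflect real difficulty or slack in the analysis.

2. **Must the error of an early candidate grow with the size of the field?** The known bounds on the error of a single candidate are $\delta$ from below and $\delta\log n$ from above. For a fixed noise level, the upper bound becomes vacuous as $n$ grows.

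3. **Does it matter what the noise depends on?** A juror who is harsh throughout the afternoon makes errors unrelated to the candidates. A juror who is harsh only toward middling performances does not.

We answer all three. After recalling the model (Section 3), we attach to each ranking a graph of confusable pairs, and show that its heaviest matching determines the footrule error (Section 4.1). The same quantity gives lower bounds under random noise (Section 4.2). For a single candidate, we remove the logarithm with a new estimator when the noise is independent of the ranking (Section 4.3). When the noise may depend on the ranking, a smaller logarithm is both necessary and sufficient (Section 4.4). Section 5 lists open problems, and Section 6 contains the proofs.

The footrule results come from fixing a cutoff in the final ranking and following it backward in time. This exposes cancellations between insertion errors that are lost when the errors are added up step by step. The entry-wise results come from following one candidate forward in time.

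## 2 Related work

Our results touch two lines of research.

### 2.1 Order effects in evaluation

**Correcting sequential bias.** The closest work is [15], to which we owe the model, the two error metrics and the least squares estimator. Its guarantees, restated in Section 3, are the best that we know of for this model. The idea of tracking one item through later insertions also comes from [15]. We replace its triangle inequality by a separate treatment of drift and fluctuation, using the classical Pólya urn martingale (see [12]).

**Other settings.** Sequence effects have been studied empirically in interviews [13]. Recent statistical work treats presentation order for automated judges [8, 10], with pairwise or batched judgments in place of sequential scores.

### 2.2 Permutation codes and local optimality

**Perturbed inversion vectors.** The relative ranks form a version of the Lehmer code, which underlies the repeated insertion model [6] and methods for rank aggregation [9]. The $\ell_1$ distance between two codes is at most the Kendall tau distance between the rankings [3, 7]. Wang, Mazumdar and Wornell [14, Theorem 2 and Remark 3] show that the reverse inequality loses a factor $n-1$ in the worst case. The hard ranking in Corollary 1(c) is their example. Theorem 1 below measures this sensitivity at each ranking separately.

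**Local lower bounds.** Benchmarking an instance against its hardest alternative follows Cai and Low [4]. Our lower bound under random noise is a variant of Assouad's method [1].

## 3 Setup and existing guarantees

Let $n\ge2$, and let $\Pi_n$ be the set of permutations of $[n]$. Under a ranking $\gamma\in\Pi_n$, the item arriving at time $t$ has rank $\gamma(t)$. For $s\le t$, define

$$\gamma_{[t]}(s):=|\{i\le t:\gamma(i)\le\gamma(s)\}|,\qquad r_t(\gamma):=\gamma_{[t]}(t).$$

We call $r_t(\gamma)$ the *relative rank* of item $t$. The map $\gamma\mapsto(r_1,\dots,r_n)$ is a bijection onto $[1]\times\dots\times[n]$, and it is inverted by inserting item $t$ at place $r_t$ of a list. In particular, a uniform ranking has independent uniform relative ranks.

Let $\gamma^*$ be the true ranking and $r_t^*:=r_t(\gamma^*)$. We observe

$$y_t=\frac{r_t^*}{t+1}+\epsilon_t,\qquad |\epsilon_t|\le\delta, \tag{1}$$

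where $\delta\in(0,1]$. The footrule error and the entry-wise error are

$$d_{\rm SF}(\gamma,\gamma^*):=\frac{\|\gamma-\gamma^*\|_1}{n^2},\qquad d_t(\gamma,\gamma^*):=\frac{|\gamma(t)-\gamma^*(t)|}{n}.$$

The footrule and Kendall tau distances agree within a factor of two [5], so our footrule results cover both. The letters $c,C$ denote positive universal constants.

The least squares estimator $\widehat\gamma_{\rm LS}$ takes as its $t$-th relative rank an element of $[t]$ nearest to $(t+1)y_t$. Define the nondecreasing sequence

$$k_t:=\lfloor\delta(t+1)+\tfrac12\rfloor.$$

We have $k_t=0$ if $\delta(t+1)<1/2$, and otherwise

$$\tfrac12\delta(t+1)\le k_t\le2\delta(t+1). \tag{2}$$

As the noise and the tie-breaking vary, the outputs of least squares range over exactly the set

$$B_\delta(\gamma^*):=\{\gamma\in\Pi_n:|r_t(\gamma)-r_t^*|\le k_t\text{ for all }t\}.$$

Let $\rho^t_r$ be the $r$-th smallest of $\gamma^*(1),\dots,\gamma^*(t)$, with $r$ clipped to $[t]$. Wang and Pananjady prove three theorems.

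- **[15, Theorem 1].** For every ranking, $d_{\rm SF}(\widehat\gamma_{\rm LS},\gamma^*)\le C\,U_\delta(\gamma^*)$, where
$$U_\delta(\gamma^*):=\frac1{n^2}\sum_{t=1}^n\Big(\rho^t_{r_t^*+\lceil\delta(t+1)\rceil}-\rho^t_{r_t^*-\lceil\delta(t+1)\rceil}\Big).$$
- **[15, Theorem 2].** For a uniform ranking and i.i.d. $\mathrm{Unif}[-\delta,\delta]$ noise, every estimator has expected footrule error at least $c\delta$, provided $\delta$ is below a universal constant and $n\ge C/\delta$. The same lower bound follows for $\max_t\mathbb E\,d_t$.
- **[15, Theorem 3].** For a uniform ranking, $\mathbb E\,d_t(\widehat\gamma_{\rm LS},\gamma^*)\le C\delta\log n$ for all $t$. The proof takes the noise to be independent of the ranking.

## 4 Theoretical results

### 4.1 The footrule error at every ranking

Call two items $s<t$ *confusable* if they are close in the list when the later one arrives:

$$|\gamma^*_{[t]}(s)-\gamma^*_{[t]}(t)|\le2k_t.$$

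The *confusion graph* has vertex set $[n]$ and joins each confusable pair by an edge of weight $|\gamma^*(s)-\gamma^*(t)|$. A heavy edge thus joins two items that once looked alike but finish far apart. Let $M_\delta(\gamma^*)$ be the maximum total weight of a matching in this graph, and set

$$\Psi_\delta(\gamma^*):=\delta+\frac{M_\delta(\gamma^*)}{n^2}.$$

Our main result identifies this quantity as the error.

**Theorem 1.** *For every $\delta\in[1/n,1]$ and every $\gamma^*\in\Pi_n$, the worst-case error of least squares satisfies*

$$\frac{\Psi_\delta(\gamma^*)}{270}\ \le\ \max_{\gamma\in B_\delta(\gamma^*)}d_{\rm SF}(\gamma,\gamma^*)\ \le\ 16\,\Psi_\delta(\gamma^*). \tag{3}$$

*Moreover, there is a ranking $\gamma'\in B_\delta(\gamma^*)$ such that every estimator has footrule error at least $\Psi_\delta(\gamma^*)/540$ at $\gamma^*$ or at $\gamma'$, for some noise allowed by (1). The upper bound in (3) also holds for $\delta<1/n$.*

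Section 6.2 contains the proof. Some restriction on $\delta$ is needed for the lower bounds, since least squares is exact when $\delta(n+1)<1/2$. Membership in $B_\delta$ is a symmetric relation, so the error is also at most $16\,\Psi_\delta(\widehat\gamma_{\rm LS})$. This bound can be computed from the scores and $\delta$.

Roughly speaking, $U_\delta$ charges each item for its most distant confusable predecessor, and one predecessor may be charged many times. A matching uses each item once. The difference can be as large as a factor of order $n$.

**Corollary 1.** *Let $\delta\in[1/n,1]$.*

*(a) For every ranking, $\Psi_\delta(\gamma^*)\le135\,U_\delta(\gamma^*)$.*

*(b) For $\gamma^*=[n,1,2,\dots,n-1]$, we have $U_\delta(\gamma^*)\ge1/4$ and $\Psi_\delta(\gamma^*)\le4\delta$.*

*(c) For $\gamma^*=[1,n,2,n-1,\dots]$, we have $\Psi_\delta(\gamma^*)\ge c$.*

See Section 6.3 for the proof. The earlier bound is of constant order at both of these rankings. Theorem 1 shows that the first is as easy as any ranking, while the second is as hard as any.

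### 4.2 Lower bounds under random noise

The difficulty measured by $\Psi$ does not require an adversary. It persists under the noise model of [15, Theorem 2], with no averaging over rankings.

**Theorem 2.** *Let the noise be i.i.d. $\mathrm{Unif}[-\delta,\delta]$, and fix any $\gamma^*\in\Pi_n$.*

*(a) Whenever $1/n\le\delta'<\delta$,*

$$\mathbb E\,d_{\rm SF}(\widehat\gamma_{\rm LS},\gamma^*)\ge c\,(1-\delta'/\delta)\,\Psi_{\delta'}(\gamma^*).$$

*(b) If $n\ge4/\delta$, then*

$$\frac{\Psi_{\delta/4}(\gamma^*)}{540}\le\inf_{\widehat\gamma}\ \max_{\gamma\in B_{\delta/4}(\gamma^*)}\mathbb E_\gamma\,d_{\rm SF}(\widehat\gamma,\gamma)\le16\,\Psi_{\delta/4}(\gamma^*),$$

*where the infimum is over all estimators and $\mathbb E_\gamma$ treats $\gamma$ as the true ranking.*

We prove this in Section 6.4.

### 4.3 Entry-wise error when the noise is independent of the ranking

For the rest of Section 4, the ranking $\gamma^*$ is uniform on $\Pi_n$, and least squares breaks ties upward. We first show that a sharper analysis of least squares cannot remove the logarithm in general.

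**Proposition 1.** *If $n\ge10/\delta$ and $\epsilon_t=-\delta$ for all $t$, then*

$$\mathbb E\,d_1(\widehat\gamma_{\rm LS},\gamma^*)\ge\tfrac12\big(1-(n\delta)^{-\delta/4}\big)\ge c\min\{1,\delta\log(n\delta)\}.$$

The proof is in Section 6.5. A harsh evaluator causes every newcomer to be inserted slightly too low, which steadily lifts the early items.

Our remedy is to treat the insertion places as a circle. A cyclic shift of a uniform variable is uniform, so the drift vanishes whatever the noise values are.

> **Algorithm 1 (cyclic insertion, $\widehat\gamma_{\rm cyc}$).**
> 1. For $t=1,\dots,n$, compute $z_t=\lfloor(t+1)y_t+1/2\rfloor$, and insert item $t$ at the place in $[t]$ congruent to $z_t$ modulo $t$.
> 2. After all insertions, move the items with $z_t>t$ to the top and the items with $z_t<1$ to the bottom, in any order.

The algorithm does not need to know $\delta$. With an order-statistics tree, as in [15], it takes $O(n\log n)$ time.

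**Theorem 3.** *Suppose that the noise vector is independent of $\gamma^*$.*

*(a) For any law of the noise on $[-\delta,\delta]^n$ and every $t\in[n]$,*

$$\big(\mathbb E\,d_t(\widehat\gamma_{\rm cyc},\gamma^*)^2\big)^{1/2}\le C\delta.$$

*(b) If the noise terms are independent with mean zero, then $\widehat\gamma_{\rm LS}$ satisfies the same bound.*

Section 6.6 gives the proof. Both parts match the lower bound of [15, Theorem 2], which closes the logarithmic gap.

### 4.4 Entry-wise error when the noise depends on the ranking

Suppose now that the noise is chosen after the ranking is drawn. The drift can then be hidden, but its duration can be limited: after $\delta^{-2}$ arrivals, the percentile of an item has settled to within about $\delta$.

> **Algorithm 2 (stopped insertion, $\widehat\gamma_{\rm stop}$).**
> 1. Run least squares on the first $m=\min\{n,\lceil\delta^{-2}\rceil\}$ scores, obtaining $\sigma\in\Pi_m$.
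> 2. Set $\widehat u_t=\sigma(t)/(m+1)$ for $t\le m$, and $\widehat u_t=y_t$ for $t>m$.
> 3. Rank the items by $\widehat u_t$, breaking ties by arrival time.

**Theorem 4.** *Let $\delta\le1/10$, $n\ge10/\delta$ and $L:=\log\min\{n\delta,1/\delta\}$. Then*

$$c\,\delta L\ \le\ \inf_{\widehat\gamma}\ \max_{t\in[n]}\ \mathbb E\sup_{\|\epsilon\|_\infty\le\delta}d_t(\widehat\gamma,\gamma^*)\ \le\ C\delta L,$$

*and $\widehat\gamma_{\rm stop}$ attains the upper bound.*

This is proved in Section 6.7. For the lower bound, we tilt the law of each relative rank by a factor $1\pm\delta$. The tilt cannot be detected reliably before time $\delta^{-2}$. From time $1/\delta$ onward, each doubling of time moves the first item by order $\delta$.

## 5 Discussion

The footrule error of sequential bias correction at a given ranking is determined by disjoint pairs of candidates who look alike on arrival and finish far apart. For a random ranking, the error of a single candidate can be made small uniformly in $n$. When the noise may be biased, this requires modifying least squares.

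**Limitations and open problems.** Theorem 1 uses the same $\delta$ in its upper and lower bounds. Under uniform noise, Theorem 2 evaluates $\Psi$ at a smaller noise level. Its lower bounds therefore match our upper bound for least squares only at rankings where the two values of $\Psi$ are comparable, and a characterization without this change remains open. Our entry-wise results concern a uniform ranking, and an entry-wise analogue of Theorem 1 would be of interest. Finally, Algorithm 2 needs to know $\delta$, and we have not tested either algorithm on human scores.

## 6 Proofs

### 6.1 Notation and preliminaries

Write $k:=k_n$, so that $(n-1)k\le2\delta n^2$ by (2). Set

$$r_t^-:=\max\{1,r_t^*-k_t\},\qquad r_t^+:=\min\{t,r_t^*+k_t\}.$$

Thus $\gamma\in B_\delta(\gamma^*)$ if and only if $r_t^-\le r_t(\gamma)\le r_t^+$ for all $t$. In that case the noiseless scores of $\gamma$ and $\gamma^*$ differ by at most $2\delta$ in each coordinate. Their midpoint is then a possible observation under both rankings. We call this the *midpoint property*.

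**Cuts.** Fix $j\in[n-1]$. For a ranking $\gamma$ with relative ranks $r_t$, let $c_t:=|\{s\le t:\gamma(s)\le j\}|$. We write $c_t^*$ and $c_t'$ for the same counts under $\gamma^*$ and $\gamma'$. The items counted by $c_t$ are the $c_t$ lowest of the first $t$, so

$$\gamma(t)\le j\iff r_t\le c_t,\qquad c_{t-1}=c_t-\mathbf 1\{r_t\le c_t\},\qquad c_n=j,\quad c_0=0. \tag{4}$$

In particular, $c_t$ is a function of $r_{t+1},\dots,r_n$.

Let $N_j(\gamma,\gamma')$ count the items that have rank at most $j$ in exactly one of the two rankings. It satisfies the triangle inequality, and

$$\|\gamma-\gamma'\|_1=\sum_{j=1}^{n-1}N_j(\gamma,\gamma'). \tag{5}$$

Call $t$ *separating* for $(\gamma,\gamma')$ if $r_t\le c_t\le c_t'<r_t'$ or $r_t'\le c_t'\le c_t<r_t$.

**Lemma 1.** *$N_j(\gamma,\gamma')$ is twice the number of separating times.*

*Proof.* By (4), passing from $t$ to $t-1$ changes $|c_t-c_t'|$ by one if item $t$ is counted by $N_j$, and leaves it unchanged otherwise. The change is an increase exactly when $t$ is separating. The quantity vanishes at times $n$ and $0$, so half of the changes are increases. ∎

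Now fix $\gamma\in B_\delta(\gamma^*)$. Call item $t$

- *low* if $\gamma^*(t)\le j$, and *high* otherwise;
- *misplaced* if it is counted by $N_j(\gamma,\gamma^*)$;
- *pivotal* if $r_t^-\le c_t<r_t^+$.

Let $A_j(\gamma)$ be the number of pivotal items. Replacing each rank $x$ by $n+1-x$, and $j$ by $n-j$, exchanges low and high items. It preserves the confusion graph and membership in $B_\delta$. We refer to this as *reflection*.

**Lemma 2.** *We have $N_j(\gamma,\gamma^*)\le2A_j(\gamma)$, and $|c_t-c_t^*|\le k$ for all $t$.*

*Proof.* Both $r_t$ and $r_t^*$ lie in $[r_t^-,r_t^+]$, so every separating time is pivotal. Lemma 1 gives the first claim.

For the second, argue backward from $c_n=c_n^*$. The difference $c_t-c_t^*$ increases in passing to $t-1$ only if $r_t>c_t$ and $r_t^*\le c_t^*$. Its new value is then $c_t+1-c_t^*\le r_t-r_t^*\le k$. Reflection gives the bound from below. ∎

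**Depth and exposure.** For $s\le u$, define the *depth* of item $s$ at time $u$ by

$$D_u(s):=\begin{cases}\gamma^*_{[u]}(s)-c_u&\text{if $s$ is high},\\ c_u+1-\gamma^*_{[u]}(s)&\text{if $s$ is low}.\end{cases}$$

This compares a position under $\gamma^*$ with the count under $\gamma$, and it may be negative. Item $s$ is *exposed* at time $u$ if $D_u(s)\le k_u$. A *release* of $s$ is a time $v$ with $s\le v<n$ and $k_v<D_v(s)\le k_{v+1}$. The next lemma says that, backward in time, exposure ends only at a release, and that releases are few.

**Lemma 3.**

*(a) The high items have at most $k$ releases in total, and so do the low items.*

*(b) If $s<u$ and $s$ is exposed at time $u$, then $D_{u-1}(s)\le k_u$.*

*(c) If $s\le u<t$, $D_{t-1}(s)\le k_t$, and $s$ is not exposed at time $u$, then $s$ has a release in $[u,t-1]$.*

*Proof.* (a) At time $v$, the high items have distinct integer depths, so at most $k_{v+1}-k_v$ of them have a release. Sum over $v$. The same applies to low items.

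(b) By reflection, take $s$ high. Then

$$D_{u-1}(s)=D_u(s)-\mathbf 1\{r_u^*<\gamma^*_{[u]}(s)\}+\mathbf 1\{r_u\le c_u\}.$$

The claim is clear unless the depth increases by one. In that case $\gamma^*_{[u]}(s)<r_u^*\le r_u+k_u\le c_u+k_u$, so $D_u(s)\le k_u-1$ and the claim again holds.

(c) Let $v$ be the last time in $[u,t-1]$ at which $s$ is not exposed. Then $D_v(s)\le k_{v+1}$, by hypothesis if $v=t-1$ and by (b) otherwise. ∎

**Matchings across a cut.** An edge of the confusion graph *crosses* the cut $j$ if it joins a low item to a high item. Let $\nu_j$ be the largest number of vertex-disjoint crossing edges. The next proof uses the standard charging argument for greedy matchings (see [2]).

**Lemma 4.** $M_\delta(\gamma^*)\le\sum_j\nu_j\le4M_\delta(\gamma^*)$.

*Proof.* An edge of weight $w$ crosses exactly $w$ cuts, which gives the first inequality.

For the second, build a matching greedily in decreasing order of weight. Let $\pi_v$ be the weight of the chosen edge at item $v$, or zero if there is none. Then $\sum_v\pi_v\le2M_\delta(\gamma^*)$, and every edge of weight $w$ has an endpoint $v$ with $\pi_v\ge w$. If the edge crosses $j$, this endpoint satisfies $|\gamma^*(v)-j-\frac12|<\pi_v$. Hence $\nu_j$ is at most the number of items satisfying this inequality. Each item $v$ satisfies it for at most $2\pi_v$ values of $j$. ∎

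### 6.2 Proof of Theorem 1

**Upper bound.** Fix $\gamma\in B_\delta(\gamma^*)$ and a cut $j$. Let $\mathcal T$ be the set of separating times of the form

$$r_t^*\le c_t^*\le c_t<r_t.$$

Every item in $\mathcal T$ is low. We show that $|\mathcal T|\le\nu_j+2k$ by matching most of these items to high items.

*Step 1: Assign partners.* The number $t-c_t$ counts the items $s\le t$ with $\gamma(s)>j$. Every $t\in\mathcal T$ is such an item, so these numbers are distinct positive integers for $t\in\mathcal T$. After discarding at most $k$ elements of $\mathcal T$, we may therefore assume that $c_t+k_t+1\le t$.

Define the *partner* of $t$ to be the item $s\le t$ with

$$\gamma^*_{[t]}(s)=c_t+k_t+1.$$

This position exceeds $c_t^*$, so $s$ is high and $s<t$. Since $r_t^*\ge r_t-k_t\ge c_t+1-k_t$, the items $s$ and $t$ are confusable. Thus $\{s,t\}$ is a crossing edge.

*Step 2: Bound the repeated partners.* If $s$ is the partner of $t$, then $D_t(s)=k_t+1$. Item $t$ lies below $s$ under $\gamma^*$, and $c_{t-1}=c_t$, so $D_{t-1}(s)=k_t$.

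Suppose that $s$ is also the partner of some $t'<t$. Then $s$ is not exposed at time $t'$, and Lemma 3(c) gives a release of $s$ in $[t',t-1]$. An item that serves $\ell$ times as a partner therefore has at least $\ell-1$ releases. By Lemma 3(a), discarding at most $k$ further elements of $\mathcal T$ makes all partners distinct. What remains is a matching of crossing edges, so $|\mathcal T|\le\nu_j+2k$.

*Step 3: Sum over cuts.* By reflection, the separating times of the other form obey the same bound. Lemma 1 gives $N_j(\gamma,\gamma^*)\le4\nu_j+8k$. By (5) and Lemma 4,

$$\|\gamma-\gamma^*\|_1\le16M_\delta(\gamma^*)+8(n-1)k\le16\,n^2\,\Psi_\delta(\gamma^*).$$

**Lower bound.** The key fact is that every ranking in $B_\delta(\gamma^*)$ has many pivotal items.

**Lemma 5.** *If $\delta\ge1/n$, then $\sum_jA_j(\gamma)\ge n^2\Psi_\delta(\gamma^*)/135$ for every $\gamma\in B_\delta(\gamma^*)$.*

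*Proof.* We first show that each cut satisfies

$$\nu_j\le3A_j(\gamma)+5k. \tag{6}$$

Take $\nu_j$ disjoint crossing edges. Let $T$ be the largest $u\in\{0,\dots,n\}$ with $c_u\in\{0,u\}$.

At most $3k$ of these edges have an endpoint in $[T]$. To see this, assume by reflection that $c_T=T$. By Lemma 2, the set $[T]$ contains at most $k$ high items, which account for at most $k$ edges. Any other edge meeting $[T]$ joins a low item $s\le T$ to a high item $t>T$. Fewer than $2k$ items of $[t]$ lie between them under $\gamma^*$, so $s$ is among the top $2k$ low items of $[T]$.

Discard these edges, along with the at most $2k$ edges having an endpoint with a release. Each remaining edge $s<t$ satisfies

$$D_t(s)+D_t(t)=1+|\gamma^*_{[t]}(s)-r_t^*|\le2k_t+1.$$

Hence one endpoint $v$ is exposed at time $t$. As $v$ has no release, Lemma 3(b) and (c) show that it is exposed at time $v$ as well. Also $0<c_v<v$, since $v>T$. There are two cases.

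- If $v$ is low, exposure gives $c_v<r_v^*+k_v$, so $c_v<r_v^+$. Unless $v$ is misplaced, we also have $c_v\ge r_v\ge r_v^-$.
- If $v$ is high, exposure gives $c_v\ge r_v^*-k_v$, so $c_v\ge r_v^-$. Unless $v$ is misplaced, we also have $c_v<r_v\le r_v^+$.

In both cases $v$ is misplaced or pivotal. Thus $\nu_j\le N_j(\gamma,\gamma^*)+A_j(\gamma)+5k$, and Lemma 2 yields (6).

Write $A:=\sum_jA_j(\gamma)$. Summing (6) and using Lemma 4 gives $n^2\Psi_\delta(\gamma^*)\le3A+11\delta n^2$.

It remains to absorb the last term. For fixed $t$, the count $c_t$ takes every value in $[t-1]$ as $j$ runs over $[n-1]$. So item $t$ is pivotal for at least $r_t^+-r_t^-\ge\min\{k_t,t-1\}$ cuts. For $t>n/2$ we have $t\ge2$ and $\delta(t+1)\ge1/2$, so (2) gives

$$\min\{k_t,t-1\}\ge\delta(t+1)/3\ge\delta n/6.$$

Therefore $A\ge\delta n^2/12$, and $n^2\Psi_\delta(\gamma^*)\le135A$. ∎

Now draw $\gamma$ by choosing each $r_t$ independently and uniformly from $\{r_t^-,r_t^+\}$. Whether $t$ is pivotal depends only on $r_{t+1},\dots,r_n$. By (4), a pivotal item is misplaced with conditional probability $1/2$. Hence

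$$\mathbb E\|\gamma-\gamma^*\|_1\ge\frac12\,\mathbb E\sum_jA_j(\gamma)\ge\frac{n^2\Psi_\delta(\gamma^*)}{270}.$$

Some realization $\gamma'$ attains this bound, which proves (3). By the midpoint property, one score vector is possible under both $\gamma^*$ and $\gamma'$. Any estimate computed from it is at distance at least $\Psi_\delta(\gamma^*)/540$ from one of them. ∎

### 6.3 Proof of Corollary 1

(a) Under $\gamma=\gamma^*$, item $t$ is pivotal exactly for the cuts with $\rho^t_{r_t^-}\le j<\rho^t_{r_t^+}$. Since $k_t\le\lceil\delta(t+1)\rceil$, we get $\sum_jA_j(\gamma^*)\le n^2U_\delta(\gamma^*)$. Apply Lemma 5.

(b) For $t\ge2$, we have $r_t^*=t-1$, $\rho^t_{t-1}=t-1$ and $\rho^t_t=n$. So $n^2U_\delta\ge\sum_{t=2}^n(n-t+1)\ge n^2/4$. On the other hand, an edge that avoids item $1$ has weight at most $2k$, and a matching has at most one edge at item $1$. Thus $M_\delta\le n+(n-1)k\le3\delta n^2$.

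(c) For even $t$, items $t-1$ and $t$ are neighbors in $\gamma^*_{[t]}$, and their final ranks differ by $n+1-t$. They are confusable when $t\ge n/2$, because then $k_t\ge1$. These disjoint edges have total weight at least $cn^2$. ∎

### 6.4 Proof of Theorem 2

**Part (a).** Define $r_t^\pm$ at level $\delta'$, and let $p:=(1-\delta'/\delta)/2$. Let $r_t$ and $c_t$ refer to $\widehat\gamma_{\rm LS}$. Ties have probability zero, so the $r_t$ are independent. If $\epsilon_t>\delta'$ then $r_t\ge r_t^+$, and if $\epsilon_t<-\delta'$ then $r_t\le r_t^-$. Each of these two conditions has probability $p$.

Fix a cut $j$ and write $N:=N_j(\widehat\gamma_{\rm LS},\gamma^*)$. Call item $t$ *vulnerable* if it is low with $c_t<r_t^+$, or high with $c_t\ge r_t^-$. Let $K$ count the vulnerable items. Given $r_{t+1},\dots,r_n$, a vulnerable item is counted by $N$ with probability at least $p$. Hence $\mathbb EN\ge p\,\mathbb EK$.

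By Theorem 1, there is $\gamma'\in B_{\delta'}(\gamma^*)$ with $d_{\rm SF}(\gamma',\gamma^*)\ge\Psi_{\delta'}(\gamma^*)/270$. Consider a separating time $t$ for $(\widehat\gamma_{\rm LS},\gamma')$.

- If $r_t\le c_t\le c_t'<r_t'$, then $t$ is vulnerable when low, and counted by $N$ when high.
- If $r_t'\le c_t'\le c_t<r_t$, then $t$ is vulnerable when high, and counted by $N$ when low.

Lemma 1 and the triangle inequality give $N_j(\gamma',\gamma^*)\le2K+3N$. Taking expectations yields $N_j(\gamma',\gamma^*)\le(4/p)\,\mathbb EN$. Summing over $j$ proves the claim.

**Part (b).** For the upper bound, output $\gamma^*$ and apply Theorem 1 at level $\delta/4$.

For the lower bound, define $r_t^\pm$ at level $\delta/4$. Draw the true ranking $\gamma$ by choosing each $r_t$ independently and uniformly from $\{r_t^-,r_t^+\}$. Fix $j$ and $t$, and condition on $(r_u,\epsilon_u)_{u\ne t}$ and on any randomness of the estimator. This determines $c_t$ and every score except $y_t$.

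If $t$ is pivotal, then $\gamma(t)\le j$ exactly when $r_t=r_t^-$. Deciding whether $\gamma(t)\le j$ is then a test between two equally likely uniform laws for $y_t$. Their supports have length $2\delta$, and by (2) their centers differ by at most $\delta$. Their total variation distance is at most $1/2$, so any test errs with probability at least $1/4$. Summing over $t$ and $j$ and applying Lemma 5 gives

$$\mathbb E\|\widehat\gamma-\gamma\|_1\ge\frac14\,\mathbb E\sum_jA_j(\gamma)\ge\frac{n^2\Psi_{\delta/4}(\gamma^*)}{540}.$$

The maximum risk is at least this average. ∎

### 6.5 Proof of Proposition 1

The remaining proofs use the recursion

$$\gamma_{[i]}(t)=\gamma_{[i-1]}(t)+\mathbf 1\{r_i(\gamma)\le\gamma_{[i-1]}(t)\},\qquad i>t. \tag{7}$$

Its right side is nondecreasing in $\gamma_{[i-1]}(t)$ and nonincreasing in $r_i(\gamma)$. Lemma 6 in Appendix A compares two such recursions $P_i$ and $Q_i$, driven by insertion places $a_i$ and $b_i$. It controls the gap $Z_i=(Q_i-P_i)/(i+1)$ through the drift $g_i(x)=\mathbb P(b_i\le x)-x/i$. In every application we take $a_i=r_i^*$ and $P_i=\gamma^*_{[i]}(t)$.

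Here we take $t=1$ and $Q_1=1$. Let $b_i$ be the relative ranks of least squares, namely

$$b_i=\max\{1,r_i^*-\kappa_i\},\qquad\kappa_i:=\lceil\delta(i+1)-\tfrac12\rceil.$$

For $x\in[i]$, the drift is $g_i(x)=\min\{\kappa_i,i-x\}/i\ge0$. For $i\ge i_0:=\max\{2,\lceil1/\delta\rceil\}$, we have $\kappa_i\ge\delta i/2$, so $g_i(x)\ge\frac\delta2(1-x/i)$.

Since $P_i$ is uniform on $[i]$, we have $w_i:=\frac12-\mathbb EZ_i=1-\mathbb EQ_i/(i+1)\ge0$. By (11), the sequence $w_i$ is nonincreasing from $w_1=1/2$, and

$$w_i\le\Big(1-\frac{\delta}{2(i+1)}\Big)w_{i-1}\qquad\text{for }i\ge i_0.$$

Finally, $\sum_{i=i_0}^n\frac1{i+1}\ge\log(n\delta/3)\ge\frac12\log(n\delta)$. Thus $w_n\le\frac12(n\delta)^{-\delta/4}$, and $\mathbb E\,d_1\ge\mathbb EZ_n=\frac12-w_n$. ∎

### 6.6 Proof of Theorem 3

Write $z_i=r_i^*+e_i$, where $e_i=\lfloor(i+1)\epsilon_i+1/2\rfloor$ satisfies $|e_i|\le k_i$.

**Part (a).** Condition on the noise, so that the $e_i$ are constants and $\gamma^*$ remains uniform. Let $b_i\in[i]$ be congruent to $z_i$ modulo $i$. Then $b_i$ is uniform, so $g_i\equiv0$. An interval and its cyclic shift by $e_i$ differ in at most $2k_i$ points, so condition (i) of Lemma 6 holds.

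Start from $Q_t=\min\{\max\{z_t,0\},t+1\}$. Lemma 6 with $\beta_i=0$ gives

$$\|Q_n-\gamma^*(t)\|_{L^2}\le13\delta(n+1).$$

Let $R$ be the number of items with $z_i\notin[i]$. We claim that $|\widehat\gamma_{\rm cyc}(t)-Q_n|\le R$.

- If $z_t\in[t]$, then $Q_n$ is the rank of item $t$ after step 1 of the algorithm, and step 2 changes it by at most $R$.
- If $z_t>t$, then $Q_n=n+1$, and item $t$ finishes among the top $R$.
- If $z_t<1$, then $Q_n=0$, and item $t$ finishes among the bottom $R$.

If $k=0$, then $R=0$. Otherwise $\delta(n+1)\ge1/2$, and $R$ is a sum of independent indicators with means at most $k_i/i\le4\delta$. Hence $\mathbb ER^2\le4\delta n+16\delta^2n^2\le C\delta^2n^2$. Combining the bounds and averaging over the noise proves (a).

**Part (b).** Let $b_i$ be $z_i$ clipped to $[i]$, and let $Q_t=b_t$, so that $Q_n=\widehat\gamma_{\rm LS}(t)$. The pairs $(r_i^*,b_i)$ are independent, and $|b_i-r_i^*|\le k_i$. We have $g_i(0)=g_i(i)=0$, and for $0<x<i$,

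$$\mathbb P(b_i\le x\mid e_i)=\min\Big\{1,\max\Big\{0,\frac{x-e_i}{i}\Big\}\Big\}.$$

This is at most $(x-e_i)/i$ when $x\ge k_i$, and at least $(x-e_i)/i$ when $x\le i-k_i$. Since the noise has mean zero, $|\mathbb Ee_i|\le1/2$. Also $e_i=0$ when $k_i=0$.

Condition (ii) therefore holds with $\beta_i=\mathbf 1\{k_i\ge1\}/(i+1)$. By (10), the sum $S$ in Lemma 6 is at most $4\delta$, so $\|Z_n\|_{L^2}\le25\delta$. ∎

### 6.7 Proof of Theorem 4

Let $m$ be as in Algorithm 2, and note that $L\ge\log10$.

**Upper bound.** Fix $t\le m$. Let $Q^+$ start at $r_t^+$ and be driven by $r_i^-$, and let $Q^-$ start at $r_t^-$ and be driven by $r_i^+$. These sequences do not depend on the noise. By the monotonicity of (7), we have $Q_m^-\le\sigma(t)\le Q_m^+$ for every noise vector.

Lemma 6 applies to both sequences with $\beta_i=k_i/i\le4\delta\,\mathbf 1\{k_i\ge1\}$. Together with (10), it gives

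$$\mathbb E\sup_\epsilon\frac{|\sigma(t)-\gamma^*_{[m]}(t)|}{m+1}\le C\delta\log(2+m\delta)\le C\delta L. \tag{8}$$

If $m=n$, we are done. Assume then that $n>m\ge\delta^{-2}$.

For any item $t$, recursion (7) shows that $\gamma^*_{[i]}(t)/(i+1)$, $i\ge t$, is a martingale whose $i$-th increment is at most $1/(i+1)$ in absolute value. Its total change after time $\max\{t,m\}$ thus has $L^2$ norm at most $m^{-1/2}\le\delta$. Using (8) for $t\le m$ and (1) for $t>m$, we obtain

$$\mathbb E\sup_\epsilon\Big|\widehat u_t-\frac{\gamma^*(t)}{n+1}\Big|\le C\delta L\qquad\text{for all }t. \tag{9}$$

It remains to account for the sorting step. Let $F$ be the distribution function of $\mathrm{Unif}[0,1]$. Let $H$ be the supremum distance between $F$ and the empirical distribution function of $\widehat u_1,\dots,\widehat u_n$. Then $|\widehat\gamma_{\rm stop}(t)/n-F(\widehat u_t)|\le H$, so

$$d_t(\widehat\gamma_{\rm stop},\gamma^*)\le H+\Big|\widehat u_t-\frac{\gamma^*(t)}{n+1}\Big|+\frac1n.$$

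Write $r_s^*=\lceil sV_s\rceil$ with $V_s$ i.i.d. uniform on $(0,1)$. For $s>m$, we have $|y_s-V_s|\le\delta+1/s\le2\delta$. The first $m$ values of $\widehat u$ form the grid $\{i/(m+1):i\in[m]\}$. Hence, for every noise vector,

$$nH\le1+2\delta n+\sup_x\Big|\sum_{s>m}\big(\mathbf 1\{V_s\le x\}-F(x)\big)\Big|.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [11], the supremum exceeds $\lambda\sqrt{n-m}$ with probability at most $2e^{-2\lambda^2}$ for every $\lambda>0$. Its mean is therefore at most $2\sqrt n\le2\delta n$. So $\mathbb E\sup_\epsilon H\le5\delta$, and (9) completes the upper bound.

**Lower bound.**

*Step 1: Construct a tilted ranking.* Let $I:=\{i:1/\delta\le i\le m\}$. For $i\in I$, define a distribution function on $[i]$ by

$$F_i(x):=\frac{x+\delta\min\{x,i-x\}}{i}.$$

With $r_i^*=\lceil iV_i\rceil$ as above, set $b_i:=\min\{x\in[i]:F_i(x)\ge V_i\}$ for $i\in I$, and $b_i:=r_i^*$ otherwise. Let $\gamma'$ be the ranking with relative ranks $b_i$.

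Since $x/i\le F_i(x)\le x/i+\delta/2$, we have $0\le r_i^*-b_i\le\lceil\delta i/2\rceil\le k_i$ for $i\in I$. Hence $\gamma'\in B_\delta(\gamma^*)$.

The density of $b_i$ with respect to the uniform law lies in $[1-\delta,1+\delta]$ and has mean one. The density of $\gamma'$ with respect to the uniform law therefore has second moment at most $(1+\delta^2)^m\le e^2$.

*Step 2: Show that the first item moves.* Apply Lemma 6 with $t=1$ and $Q_i=\gamma'_{[i]}(1)$. Monotonicity gives $Z_i\ge0$. The drift is $g_i(x)=\delta\min\{x,i-x\}/i\in[0,\delta/2]$ for $i\in I$, and zero otherwise. So we may take $S=\frac\delta2\sum_{i\in I}\frac1{i+1}$. Comparing the sum with an integral, and using $\delta\le1/10$ and $m\delta\ge e^L\ge10$, we find

$$\frac{\delta L}{4}\le\frac\delta2\log\frac{m\delta}{3}\le S\le\frac\delta2\log\Big(\frac1\delta+2\delta\Big)\le\frac18.$$

By (11), $\mathbb EZ_i\le S\le1/8$ for all $i$. Since $P_{i-1}$ is uniform on $[i-1]$, we have $\mathbb E\min\{P_{i-1},i-P_{i-1}\}\ge i/4$. The map $x\mapsto\min\{x,i-x\}$ is $1$-Lipschitz, so for $i\in I$,

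$$\mathbb E\,g_i(Q_{i-1})\ge\delta\big(\tfrac14-\mathbb EZ_{i-1}\big)\ge\delta/8.$$

Hence $\mathbb EZ_n\ge S/4$. Lemma 6 also gives $\|Z_n\|_{L^2}\le13\delta+3S\le55S$. By the Paley–Zygmund inequality, $\mathbb P(Z_n\ge S/8)\ge c_0$ for a universal constant $c_0>0$.

*Step 3: Change measure.* Fix an estimator. Let $W(\gamma)$ be the supremum over the noise of its error on item $1$ when the true ranking is $\gamma$. The midpoint property gives

$$W(\gamma^*)+W(\gamma')\ge d_1(\gamma',\gamma^*)\ge Z_n.$$

Let $p:=\mathbb P(W(\gamma^*)\ge S/16)$. By Step 1 and the Cauchy–Schwarz inequality, $\mathbb P(W(\gamma')\ge S/16)\le e\sqrt p$. Therefore $c_0\le p+e\sqrt p$, so $p$ is bounded below by a universal constant. We conclude that $\mathbb EW(\gamma^*)\ge pS/16\ge c\,\delta L$. ∎

## A Auxiliary results

Since $k_i\ge1$ requires $i+1\ge1/(2\delta)$, we have

$$\sum_{i:\,k_i\ge1}\frac1{(i+1)^2}\le4\delta,\qquad\sum_{i\le m:\,k_i\ge1}\frac1{i+1}\le C\log(2+m\delta). \tag{10}$$

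The following lemma compares the positions of one item under two insertion processes.

**Lemma 6.** *Fix $1\le t\le\ell$. Let the pairs $(P_t,Q_t)$ and $(a_i,b_i)$, $t<i\le\ell$, be mutually independent. Assume that $P_t,Q_t\in\{0,\dots,t+1\}$ with $|P_t-Q_t|\le k_t$, that $a_i$ is uniform on $[i]$, and that $b_i\in[i]$. Define*

$$P_i=P_{i-1}+\mathbf 1\{a_i\le P_{i-1}\},\qquad Q_i=Q_{i-1}+\mathbf 1\{b_i\le Q_{i-1}\},\qquad Z_i=\frac{Q_i-P_i}{i+1},$$

*and let $g_i(x)=\mathbb P(b_i\le x)-x/i$ for $x\in\{0,\dots,i\}$. Then*

$$\mathbb EZ_i=\mathbb EZ_{i-1}+\frac{\mathbb E\,g_i(Q_{i-1})}{i+1}. \tag{11}$$

*Suppose further that there are numbers $\beta_i\ge0$ such that, for all $t<i\le\ell$ and $x\in\{0,\dots,i\}$:*

*(i) $\mathbb P\big(\mathbf 1\{a_i\le x\}\ne\mathbf 1\{b_i\le x\}\big)\le2k_i/i$, which holds in particular if $|a_i-b_i|\le k_i$;*

*(ii) $g_i(x)\le\beta_i$ if $x\ge k_i$, and $g_i(x)\ge-\beta_i$ if $x\le i-k_i$.*

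*Then $\|Z_\ell\|_{L^2}\le13\delta+3S$, where $S:=\sum_{i=t+1}^\ell\beta_i/(i+1)$.*

*Proof.* Let $J_i:=\mathbf 1\{b_i\le Q_{i-1}\}-\mathbf 1\{a_i\le P_{i-1}\}$, so that $Z_i=(iZ_{i-1}+J_i)/(i+1)$. Write $\mathbb E_i$ and $\mathrm{Var}_i$ for the mean and variance given the history before step $i$. Then $\mathbb E_iJ_i=Z_{i-1}+g_i(Q_{i-1})$, so

$$\mu_i:=\mathbb E_iZ_i=Z_{i-1}+\frac{g_i(Q_{i-1})}{i+1}.$$

This proves (11). For the second claim, set $h(z):=\max\{|z|-2\delta,0\}$ and $s_i:=\beta_i/(i+1)$.

*Drift.* If $Q_{i-1}<k_i$, then $Z_i\le k_i/(i+1)\le2\delta$. Otherwise (ii) gives $\mu_i\le Z_{i-1}+s_i$. Likewise, if $Q_{i-1}>i-k_i$ then $Z_i\ge-2\delta$, and otherwise $\mu_i\ge Z_{i-1}-s_i$. In all cases,

$$h(\mu_i)\le h(Z_{i-1})+s_i.$$

*Fluctuation.* If $k_i=0$, then $P_t=Q_t$, and by (i) the two processes agree almost surely up to time $i$. If $k_i\ge1$, then (i) gives $\mathbb E_iJ_i^2\le|Z_{i-1}|+2k_i/i\le h(Z_{i-1})+10\delta$. Hence

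$$\mathrm{Var}_i(Z_i)\le\frac{h(Z_{i-1})+10\delta}{(i+1)^2}\,\mathbf 1\{k_i\ge1\}.$$

*Combining the two.* The derivative of $h^2$ is $2$-Lipschitz, so $\mathbb E_i\,h(Z_i)^2\le h(\mu_i)^2+\mathrm{Var}_i(Z_i)$. Let $v_i:=\|h(Z_i)\|_{L^2}$ and $v:=\max_{t\le i\le\ell}v_i$. Then $v_t=0$ by (2), and

$$v_i^2-v_{i-1}^2\le2vs_i+s_i^2+\frac{v+10\delta}{(i+1)^2}\,\mathbf 1\{k_i\ge1\}.$$

Summing and using (10) gives $v^2\le(2S+4\delta)v+S^2+40\delta^2$. It follows that

$$v\le2S+4\delta+\sqrt{S^2+40\delta^2}\le3S+11\delta.$$

Since $|Z_\ell|\le h(Z_\ell)+2\delta$, the lemma follows. ∎
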